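# Fenchel problem of level sets in the geometries of Hilbert's fourth problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudoconvex function need not have the level sets of a convex function. We study when this can be remedied by a projective metric, that is, a metric for which straight segments remain shortest paths. Let $f$ be a $C^\infty$ pseudoconvex function with at most one minimizer. Suppose that its regular level sets have at most one vanishing principal curvature at each point, and contact of finite order with all lines. We prove that, on every compact convex set, an increasing transform of $f$ is convex for a projective metric arbitrarily close to the Euclidean one. The same conclusion holds for every real analytic pseudoconvex function on $R^2$. Without finite contact, it can fail for all projective metrics of the plane. With two vanishing curvatures, it can fail for all $C^4$ projective Finsler metrics. In every dimension, a $C^\infty$ function without critical points is pseudoconvex iff, near each point of a dense set, it is convex image transformable for some projective Finsler metric.

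**Key Words.** Fenchel problem of level sets, pseudoconvexity, convex image transformable functions, Hilbert's fourth problem, projective Finsler metrics.

## 1. Introduction

The problem of de Finetti and Fenchel (Refs. 1, 2) asks when a function with convex sublevel sets can be made convex by an increasing transformation of its values. For a smooth function without critical points on a compact convex set, this is possible if the level sets have positive principal curvatures. If a curvature vanishes, it may be impossible, even for analytic functions of two variables. The known necessary and sufficient conditions (Refs. 2–5) describe this obstruction.

Rapcsák (Ref. 6) proposed to keep the straight segments as paths and to let the velocity vary along them. He characterized in this way a class of pseudoconvex functions whose members are already convex image transformable on compact convex sets. He observed that his paths come from a connection rather than a metric, and asked how far pseudoconvex functions are from convex ones.

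Here, the velocity is required to come from a metric. The metrics for which segments are shortest paths are the subject of Hilbert's fourth problem (Ref. 7). They all have the same convex sets, but they have different convex functions. The main result, Theorem 3.1, shows that an arbitrarily small change of metric within this class removes Fenchel's obstruction on compact convex sets. It assumes smoothness, at most one minimizer, at most one vanishing principal curvature, and finite contact with lines. For analytic pseudoconvex functions on $R^2$, no further assumption is needed.

Earlier work on convexification by a change of metric allows the geodesics to bend (Refs. 8–10). I know of no earlier treatment of the Fenchel problem for general projective metrics. The Riemannian ones do not suffice (Example 3.1).

Section 2 gives a criterion for transformability and a way of producing projective metrics. Section 3 proves the main theorem, and Section 4 gives a local metric characterization of smooth pseudoconvex functions without critical points. Section 5 contains two counterexamples, and Section 6 lists open questions.

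## 2. Convexity with respect to projective metrics

Throughout, $A\subseteq R^n$, $n\ge2$, is open and convex. The gradient $\nabla f$ is a row vector, $Hf$ is the Hessian matrix, $\|\cdot\|_k$ is the $C^k$ norm, and $c$ denotes various positive constants.

A differentiable function $f$ is pseudoconvex if
$$\nabla f(x)(z-x)\ge0\quad\Rightarrow\quad f(z)\ge f(x).\tag{1}$$
Its sublevel sets are then convex. A $C^2$ function is pseudoconvex iff its critical points are local minimizers and $Hf(x)$ is positive semidefinite on $T_x=\ker\nabla f(x)$ for every $x$ (see Ref. 6, Theorem 2.1).

At a regular point, where $\nabla f\neq0$, put
$$w=1/|\nabla f|,\qquad \nu=w\nabla f^T,\qquad \mathrm{II}_x(u)=w\,u^THf(x)u,\quad u\in T_x .$$
The eigenvalues of $\mathrm{II}_x$ are the principal curvatures of the level set. The number of zero eigenvalues is the *nullity* at $x$.

**Definition 2.1.** A *projective metric* is a continuous metric $d$ such that $d(x,y)+d(y,z)=d(x,z)$ whenever $y\in[x,z]$. A function $g$ is *$d$-convex* on a convex set $C$ if
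$$d(x,z)g(y)\le d(y,z)g(x)+d(x,y)g(z),\qquad y\in[x,z]\subseteq C.\tag{2}$$
A function $f$ is convex image transformable for $d$, or *$d$-transformable*, on $C$ if $\phi\circ f$ is $d$-convex for some $\phi$ which is strictly increasing on $f(C)$.

**Definition 2.2.** A *line element* is a continuous function $F(x,u)$, positive for $u\ne0$, with $F(x,\lambda u)=|\lambda|F(x,u)$. Put
$$d_F(x,y)=\int_0^1F(x+s(y-x),y-x)\,ds .$$
We call $F$ a *$C^k$ projective Finsler metric*, $k\ge2$, if for $u\ne0$ it is $C^k$, the matrix $F_{uu}$ is positive semidefinite of rank $n-1$, and Hamel's equations $F_{x_iu_j}=F_{x_ju_i}$ hold.

In this case, $d_F$ is a projective metric. Indeed, for fixed $u_0\neq0$ the form $F_u(x,u_0)\,dx$ is closed, is bounded above by $F$, and equals $F$ in the direction $u_0$.

For a function $G(x,u)$, write $DG=\frac{d}{ds}G(x+su,u)|_{s=0}$. A $C^1$ function $g$ satisfies (2) with $d=d_F$ iff $Dg/F$ is nondecreasing along segments. The relevant quantity turns out to be
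$$e(x,u)=D\log(w^2F).$$
(For a related use of normalization by $|\nabla f|$, see Ref. 11.) We say that $F$ is *adapted* to $f$ on a compact set $E$ of regular points if
$$|e(x,u)|\le c\sqrt{\mathrm{II}_x(u)},\qquad x\in E,\quad u\in T_x .\tag{3}$$

**Theorem 2.1.** Let $f\in C^\infty(A)$ be pseudoconvex, and let $F$ be a line element which is $C^2$ where $x$ is regular and $u\neq0$.

(i) If $F$ is adapted on $E$, there is a $\rho>0$ such that $D(D(\phi\circ f)/F)\ge0$ on $E$ whenever $\phi''\ge\rho\phi'\ge0$.

(ii) Let $C\subset A$ be compact and convex. If $F$ is adapted on $C\cap\{f\ge t\}$ for every $t>\min_Cf$, then $f$ is $d_F$-transformable on $C$ with $\phi\in C^\infty(R)$.

(iii) Let $f$ be $d_F$-transformable on an open convex set of regular points. Then, for almost every $t$, we have $e(x,u)=0$ whenever $x$ is in that set, $f(x)=t$, $u\in T_x$ and $\mathrm{II}_x(u)=0$.

**Proof.** With $\alpha=\nabla f(x)u$, we have
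$$F\,D\Big(\frac{D(\phi\circ f)}F\Big)=\phi''\alpha^2+\phi'\Big(u^THfu-\alpha\frac{DF}F\Big).\tag{4}$$
Write $u=u'+\alpha w\nu$ with $u'\in T_x$. Since $Dw=-w^2u^THf\nu$,
$$u^THfu-\alpha\frac{DF}F=\frac{\mathrm{II}_x(u')}w-\alpha\,e(x,u)-\alpha^2w^2\nu^THf\nu .\tag{5}$$

(i) The function $e$ is homogeneous of degree one and Lipschitz in $u$. Hence, (3) gives $|e(x,u)|\le c(\sqrt{\mathrm{II}_x(u')}+|\alpha|)$. It follows that (5) is at least $-\rho\alpha^2$ for some $\rho>0$.

(ii) Let $t_j$ decrease strictly to $\min_Cf$, and let $\rho_j$ be given by (i) for $C\cap\{f\ge t_j\}$. Define $\phi_j=0$ for $t\le t_j$ and $\phi_j'(t)=\exp(\rho_jt-1/(t-t_j))$ for $t>t_j$. Every $\phi_j\circ f$ is $d_F$-convex on $C$. Take $\phi=\sum\varepsilon_j\phi_j$, with $\varepsilon_j>0$ so small that the series converges in $C^\infty(R)$.

(iii) Restriction to a segment transversal to the level sets shows that, locally, $\phi$ is a strictly increasing convex function composed with a $C^2$ diffeomorphism. Thus, at almost every $t$, it has a second-order Taylor expansion with $\phi'(t)>0$. On such a level, the right-hand side of (4) is nonnegative. Take $\mathrm{II}_x(u')=0$ in (5) and let $\alpha\to0$ from both sides. □

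Our metrics will be generated by compactly supported functions $U$ on $R^n$. Put
$$\mathcal LU(x,u)=\int_0^\infty\frac{2U(x)-U(x+ru)-U(x-ru)}{r^2}\,dr,\qquad F_U=|u|+\mathcal LU .\tag{6}$$
Nonlocal constructions of Lagrangians with straight extremals appear in Gelfand and Smirnov (Ref. 12).

**Lemma 2.1.** Let $K$ be compact, and let $U\in C^{k+2}$, $2\le k\le\infty$, be supported in $K$. Then $|\mathcal LU|\le c\|U\|_2|u|$. If $\|U\|_2$ is smaller than a positive constant depending on $K$, then $F_U$ is a $C^k$ projective Finsler metric on $R^n$.

**Proof.** Homogeneity and the bound are immediate, and we may differentiate $k$ times under the integral sign. In particular,
$$(\mathcal LU)_{uu}=-\int_{-\infty}^\infty HU(x+ru)\,dr,\qquad(\mathcal LU)_{xu}=-\int_0^\infty\frac{HU(x+ru)-HU(x-ru)}r\,dr .$$
The second matrix is symmetric. The first annihilates $u$, by homogeneity, and has norm at most $c\operatorname{diam}(K)\|U\|_2/|u|$. □

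## 3. Convex image transformability on compact sets

**Theorem 3.1.** Let $f\in C^\infty(A)$ be pseudoconvex with at most one minimizer. Assume that, at every regular point $x$:

(H1) the nullity is at most one;

(H2) for every $u\ne0$, the function $s\mapsto f(x+su)-f(x)$ vanishes to finite order at $0$.

Then, for every compact convex $C\subset A$ and every $\varepsilon\in(0,1)$, there is a projective metric $d$ on $R^n$ with
$$(1-\varepsilon)|x-y|\le d(x,y)\le(1+\varepsilon)|x-y|\tag{7}$$
such that $f$ is $d$-transformable on $C$, with $\phi\in C^\infty(R)$.

If $C$ contains no minimizer of $f$ with singular Hessian, then $d$ can be taken from a $C^\infty$ projective Finsler metric, and $\phi(t)=e^{\rho t}$.

The proof rests on three lemmas. The first reduces (3) to a scalar equation, the second solves this equation, and the third makes the solution small.

Let $\kappa\ge0$ be the least principal curvature, and let $Z$ be the set of regular points where $\kappa=0$. Under (H1), $\kappa$ is a simple eigenvalue near $Z$. It is therefore smooth there, and has a smooth unit eigenvector field $v$, defined up to sign. Let $X$ denote differentiation along $v$. The choice of sign will never matter.

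**Lemma 3.1.** Let $f\in C^\infty(A)$ be pseudoconvex and satisfy (H1).

(i) Let $F$ be as in Theorem 2.1, and let $E$ be a compact set of regular points. Then $F$ is adapted on $E$ if, near $Z\cap E$,
$$X\big(w^2F(\cdot,v)\big)=0 .\tag{8}$$

(ii) If (H2) holds at $x\in Z$, then $X^m\kappa(x)\ne0$ for some $m\ge1$.

**Proof.** We first show that, locally,
$$|Xv|\le c\sqrt\kappa .\tag{9}$$
The vector $Xv$ is orthogonal to $v$, and its normal component is $-\kappa\nu$. If $v_i$ is another unit principal direction, with curvature $\kappa_i$, the Codazzi equation gives
$$(\kappa-\kappa_i)\langle Xv,v_i\rangle=\nabla\kappa\,v_i .$$
Since $\kappa$ is smooth and nonnegative, $|\nabla\kappa|\le c\sqrt\kappa$ locally. This proves (9).

(i) By (8), $e(x,v)=-F_u(x,v)Xv/F(x,v)$, so $|e(x,v)|\le c\sqrt\kappa$. Write $u\in T_x$ as $av+u''$ with $u''\perp v$. Near $Z\cap E$,
$$|e(x,u)|\le c(|a|\sqrt\kappa+|u''|),\qquad\mathrm{II}_x(u)\ge a^2\kappa+|u''|^2/c .$$
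On the rest of $E$, the form $\mathrm{II}$ is uniformly positive definite.

(ii) Otherwise, by (9), the integral curve of $v$ through $x$ has contact of infinite order with its tangent line. Since $f$ is constant on this curve, (H2) fails. □

Let $K\subset R^n$ be compact, let $r_1>0$, and let $p>0$ be a smooth function. Let $V$ be a smooth vector field on $R^n$, defined up to sign and vanishing off $K$, with Jacobian matrix $V'$. Consider
$$PU(x)=p(x)U(x)+\mathrm{p.v.}\!\int_{-r_1}^{r_1}\frac{U(x)-U(x+rV(x))}{r^2}\,dr .\tag{10}$$
This operator is degenerate. As in the second-order theory of Kohn and Nirenberg (Ref. 13), regularity will come from a large zeroth-order term. The estimate is of Bernstein type; compare Ref. 14.

**Lemma 3.2.** For every $k\ge3$, there is a continuous function $\gamma_k\ge0$ with $\gamma_k(0)=0$, depending only on $k,n,r_1$, which has the following property. Let $b$ be continuous and positive on $K$, and zero off $K$. For $x\in K$, put $b_r(x)=b(x+rV(x))/b(x)$. Suppose that $b_r\le1$ and that, for some $p_0>0$ and $\delta_0\in(0,r_1]$,
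$$p+\frac12\int_{\delta_0<|r|<r_1}\frac{1-b_r^2}{r^2}\,dr\ \ge\ p_0+\gamma_k(|V'|)\qquad\text{on }K .\tag{11}$$
Then, for every smooth $g$ supported in $K$, the equation $PU=g$ has a solution $U\in C^{k-1}$ supported in $K$, with $\|U\|_2\le c\|g\|_2$. The constant depends only on $k,n,r_1,p_0$, on $\max_Kb/\min_Kb$, and on $C^k$ bounds for $V$ and $p$.

**Proof.** For $0<\delta\le\delta_0$, let $P_\delta$ be (10) with the integral restricted to $\delta<|r|<r_1$. For $\theta\in[0,1]$, put $P_{\delta,\theta}=\theta P_\delta+(1-\theta)p_0$. These operators are bounded on the Banach space of $C^k$ functions supported in $K$. We claim that, uniformly in $\delta$ and $\theta$,
$$\|U\|_j\le c\|P_{\delta,\theta}U\|_j,\qquad 0\le j\le k .\tag{12}$$

Let $W=\nabla^jU$, with the Euclidean tensor norm, and put $W_r=W(x+rV(x))$. The chain rule gives
$$\nabla^j[U(x+rV(x))]=W_r+\sum_{l=1}^j\big(rA_l(x)+r^2B_l(x,r)\big)(\nabla^lU)(x+rV(x)).$$
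The linear maps $A_l,B_l$ are bounded. The top ones, $A_j$ and $B_j$, are polynomials in $V'(x)$ and $r$ which vanish when $V'(x)=0$. Choose $\gamma_k$ so that
$$\gamma_k(|V'|)\ge r_1\big(|A_j|^2+2|B_j|\big),\qquad 1\le j\le k,\quad|r|\le r_1 .$$

Since $1/r$ is odd, we may subtract $\nabla^lU(x)$ in each term containing $rA_l$ without changing its integral. Splitting the integral at $|r|=\eta$ shows that the terms with $l<j$ contribute at most $c\eta\|U\|_j+c_\eta\|U\|_{j-1}$ to $\nabla^jP_\delta U$. The terms containing derivatives of $p$ obey the same bound.

Now let $x\in K$ maximize $|W|/b$, so that $|W_r|\le b_r|W_0|$. From
$$2\langle W_0,W_0-W_r\rangle=|W_0-W_r|^2+|W_0|^2-|W_r|^2$$
and Young's inequality, we obtain
$$\big\langle W_0,\ W_0-W_r-rA_j(W_r-W_0)-r^2B_jW_r\big\rangle\ge\tfrac12\big(1-b_r^2-r^2|A_j|^2-2r^2|B_j|\big)|W_0|^2 .$$
Integrating against $dr/r^2$ and using (11) gives
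$$p_0|W_0|\le\|P_{\delta,\theta}U\|_j+c\eta\|U\|_j+c_\eta\|U\|_{j-1}.$$
For $j=0$, the maps $A_j,B_j$ and the last two terms are absent. Since $\sup|W|\le|W_0|\max_Kb/\min_Kb$, a small $\eta$ and induction on $j$ prove (12).

By the method of continuity in $\theta$, the operator $P_\delta$ is invertible. By (12), a subsequence of $P_\delta^{-1}g$ converges in $C^{k-1}$ as $\delta\to0$. Since $|PU-P_\delta U|\le c\delta\|U\|_2$, the limit is the required solution. □

The next proof uses duality in the manner of Bishop's proof of the Rudin–Carleson theorem (Ref. 15).

**Lemma 3.3.** Let $f$ satisfy the assumptions of Theorem 3.1. Let $K\subset A$ and $Y\subset Z\cap\operatorname{int}K$ be compact, and put $\Omega=\operatorname{int}K\cap\{f<t\}$. Let $G$ be smooth near $Y$, with $X(w^2G)=0$ near $Y\cap\{f\ge t\}$. Then there are $U\in C_c^\infty(\Omega)$, with $\|U\|_2$ arbitrarily small, such that
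$$X\big(w^2(G+\mathcal LU(\cdot,v))\big)=0\quad\text{near }Y .\tag{13}$$

**Proof.** Write $\mathcal D=C_c^\infty(\Omega)$.

(I.) *Inversion of $P$.* Choose a cutoff $0\le\chi\le1$, equal to $1$ near $Y$ and supported in the part of $\operatorname{int}K$ where $v$ and $G$ are defined. In (10), take
$$V=\chi v,\qquad r_1=\operatorname{diam}K,\qquad p=2/r_1 .$$
Then $PU=\mathcal LU(\cdot,v)$ near $Y$ for all $U\in\mathcal D$.

We verify (11) for any given $k$, with $p_0=1/r_1$ and $b=e^{-\lambda f}$ on $K$. By (1), $b_r\le1$. Thus, (11) holds outside the compact set $K'=\{\gamma_k(|V'|)\ge1/r_1\}$. Since $V'=0$ wherever $V=0$, we have $V\ne0$ on $K'$.

If $x\in K'$, $r\neq0$ and $x+rV(x)\in K$, then $f(x+rV(x))>f(x)$. Indeed, equality would make $f$ constant on a segment, contrary to (H2). Hence, as $\lambda\to\infty$, the integral term in (11) tends to $1/\delta_0-1/r_1$ uniformly on $K'$. So (11) holds if we take first $\delta_0$ small and then $\lambda$ large.

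Suppose that $U\in C^2$ is supported in $K$ and that $PU=0$ on $K\cap\{f\ge t'\}$. Evaluating (10) at a maximum point of $|U|$ on this set, and using (1), shows that $U=0$ there. In particular, solutions are unique, so those of Lemma 3.2 are $C^\infty$. Also, $PU=pU$ where $V=0$. Together with (1), these facts show that
$$P:\mathcal D\to\mathcal D\ \text{ is bijective},\qquad\|U\|_2\le c\|PU\|_2 .\tag{14}$$

(II.) *Reduction to density.* Let
$$\mathcal N=\{g\in\mathcal D:\ X(w^2g)=0\text{ near }Y\}.$$
By compactness, $X(w^2G)=0$ near $Y\cap\{f\ge t'\}$ for some $t'<t$. Take a smooth $\zeta$ equal to $1$ near $(-\infty,t']$ and to $0$ near $[t,\infty)$. Put $g_0=-\zeta(f)\chi G\in\mathcal D$. Since $Xf=0$, every $U\in P^{-1}(g_0+\mathcal N)$ satisfies (13). It therefore suffices to show that $P^{-1}\mathcal N$ is dense in $(\mathcal D,\|\cdot\|_2)$.

If it is not, a nonzero bounded linear functional $\sigma$ vanishes on it. By (14), $T=\sigma\circ P^{-1}$ is a nonzero functional, bounded for $\|\cdot\|_2$, which vanishes on $\mathcal N$. As a distribution on $\Omega$, it is supported in $Y$.

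Both $\sigma$ and $T$ are sums of derivatives, of order at most two, of finite measures. By dominated convergence, both tend to zero on any family in $\mathcal D$ whose derivatives up to order two are uniformly bounded and tend to zero pointwise. Call such a family *negligible*.

(III.) *Local form of $T$.* By Lemma 3.1(ii), $\kappa$ vanishes to finite order along $v$ at each point of $\operatorname{supp}T$. Choose $x_0\in\operatorname{supp}T$ where this order $m$ is least. Then $\operatorname{supp}T\subseteq\{X^{m-1}\kappa=0\}$, and near $x_0$ this set is a hypersurface transversal to $v$.

Take coordinates $(s,y)$ on a small box about $x_0=(0,0)$, inside $\Omega\cap\{\chi=1\}$, such that $X=\partial_s$ and the hypersurface is $s=0$. A distribution of order two supported in a hyperplane is locally a sum of transversal derivatives, of order at most two, of distributions on that hyperplane (Ref. 16, Theorem 2.3.5). Hence, for $g$ supported in the box,
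$$T(g)=\sum_{j=0}^2T_j\big(\partial_s^j(w^2g)|_{s=0}\big).\tag{15}$$

We have $\kappa(s,0)>0$ for small $s\ne0$. Choose a cutoff $\omega(s)$ of small support, equal to $1$ near $0$. Shrink the range of $y$ so that $\kappa(s,y)>0$ for $s\in\operatorname{supp}\omega'$. Then $w^{-2}\omega(s)\psi(y)\in\mathcal N$ for every test function $\psi$, and so $T_0=0$.

Since $x_0\in\operatorname{supp}T$, there is a largest $N\in\{1,2\}$ with $T_N\ne0$. Fix $\psi$ with $T_N(\psi)\ne0$.

(IV.) *Contradiction.* Choose $\beta\in C_c^\infty(1,2)$ with $\beta\ge0$, $\beta\not\equiv0$. As $\delta\to0$, the family
$$U_\delta(s,y)=\delta^2\beta(s/\delta)\,\psi(y)\,w(0,y)^{-2}$$
is negligible. For a small fixed $r_0$, write $P=P'+P''$, where
$$P''U(x)=-\int_{r_0<|r|<r_1}U(x+rV(x))\,\frac{dr}{r^2}.$$
The family $P''U_\delta$ is negligible too. Consequently,
$$T(P'U_\delta)=\sigma(U_\delta)-T(P''U_\delta)\to0 .\tag{16}$$

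For small $r_0$, the function $P'U_\delta$ is supported in the box. If $x=(s,y)$, then $x+rv(x)$ has coordinates $(s+r,y)+r^2q(s,y,r)$, with $q$ smooth. For $|s|\le\delta/2$, this gives
$$P'U_\delta(x)=-\int_{\delta/3}^{5\delta}U_\delta(x+rv(x))\,\frac{dr}{r^2}.$$
Rescaling $s$ and $r$ by $\delta$, we obtain
$$\delta^{-1}(w^2P'U_\delta)(\delta a,y)\ \to\ -\psi(y)\int\frac{\beta(\tau)}{(\tau-a)^2}\,d\tau$$
with all derivatives in $(a,y)$, for $|a|\le1/2$. By (15),
$$\delta^{N-1}T(P'U_\delta)\to-(N+1)!\;T_N(\psi)\int\beta(\tau)\tau^{-N-2}\,d\tau\ne0 .$$
Since $N\ge1$, this contradicts (16). □

**Proof of Theorem 3.1.** Choose a compact $K\subset A$ with $C\subset\operatorname{int}K$.

(I.) Suppose that $C$ contains no minimizer with singular Hessian. Then $Y=Z\cap C$ is compact. Apply Lemma 3.3 with $G=1$ and $t>\max_Cf$. By Lemma 2.1, we get a $C^\infty$ projective Finsler metric $F=F_U$ which satisfies (7), and which satisfies (8) near $Y$.

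Near a minimizer with positive definite Hessian, the last bracket in (4) is positive for $u\ne0$. On the rest of $C$, Lemma 3.1(i) and Theorem 2.1(i) apply. Hence, $e^{\rho f}$ is $d_F$-convex on $C$ for large $\rho$.

(II.) In the remaining case, the minimizer $x^*$ lies in $C$. Choose $t_j$ decreasing strictly to $f(x^*)$, with $t_0>\max_Cf$, and put $Y_j=Z\cap C\cap\{f\ge t_j\}$. Fix a small $\varepsilon'>0$. Lemma 3.3 successively gives smooth functions $U_j$, $j\ge1$, such that
$$\operatorname{supp}U_j\subset K\cap\{f<t_{j-1}\},\qquad\|U_j\|_2\le2^{-j}\varepsilon',$$
and $F_j=F_{U_1+\dots+U_j}$ satisfies (8) near $Y_j$.

Let $U=\sum U_j\in C^2$ and $F=F_U$. Then $F_j\to F$ uniformly for $|u|=1$. Thus, $d_F=\lim d_{F_j}$ is a projective metric satisfying (7).

The tail $\sum_{i>j}U_i$ vanishes on $\{f>t_j\}$. Over this set, its integral (6) is not singular, so $F$ is $C^2$ there. By (1), the tail also vanishes on every line tangent to a level set at a point of $\{f>t_j\}$. Hence, $F(\cdot,v)=F_j(\cdot,v)$ at such points.

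Every regular point satisfies $f>t_j$ for some $j$. Therefore, (8) holds near all of $Z\cap C$. Lemma 3.1(i) and Theorem 2.1(ii) finish the proof. □

**Corollary 3.1.** Let $f$ be a real analytic pseudoconvex function on $R^2$. For every compact convex $C$ and every $\varepsilon\in(0,1)$, there is a projective metric $d$ satisfying (7) such that $f$ is $d$-transformable on $C$, with $\phi\in C^\infty(R)$.

**Proof.** Condition (H1) is automatic. If $f$ is constant on no line, analyticity gives (H2) and uniqueness of the minimizer, so Theorem 3.1 applies.

Suppose that $f$ is nonconstant and equals $t$ on a line. The set $\{f>t\}$ is nonempty, since a maximizer would be a minimizer by (1). The closed convex sets $\{f\le s\}$, $s\ge t$, contain the line, so they are invariant under translation along it. Thus, $f$ is invariant on $\{f>t\}$, and by analyticity everywhere. For $F=|u|$, we then have $e=0$ on $T_x$, and Theorem 2.1(ii) applies. □

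The following example shows that non-Riemannian metrics are needed.

**Example 3.1.** Put
$$a(x)=\frac14\int_0^xe^{-s^4}ds,\qquad h(x,t)=t-x^4+a(x)\sin^3t .$$
We have $h_t\ge1/4$ and $h_{xx}\le-11x^2$. Hence, $y=h(x,f(x,y))$ defines an analytic pseudoconvex function on $R^2$ without critical points. Its level curve is flat at $(0,t)$ in the direction $u=(1,\frac14\sin^3t)$, and there $Dw/w=\frac34\sin^2t\cos t$.

By Beltrami's theorem (Ref. 7), a Riemannian projective metric is locally a projective image of a standard model of constant curvature. Therefore, $DF/F=-Dq/q$ for a nonvanishing polynomial $q$ of degree at most two. If $f$ were transformable near the origin for such a metric, Theorem 2.1(iii) would give
$$q_x(0,t)+\tfrac14q_y(0,t)\sin^3t=\tfrac32q(0,t)\sin^2t\cos t .$$
Comparing the coefficients of $t^2$ yields $q(0,0)=0$, a contradiction.

Thus, no Riemannian projective metric works near the origin. By Theorem 3.1, a smooth projective Finsler metric works on any given compact convex set.

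## 4. A metric characterization of pseudoconvexity

Locally, (H2) is unnecessary, and any constant nullity is allowed.

**Theorem 4.1.** Let $f\in C^\infty(A)$ be pseudoconvex, and let $x_0$ be a regular point. In each of the following cases, there are a $C^k$ projective Finsler metric $F$ and a $\rho>0$ such that $e^{\rho f}$ is $d_F$-convex near $x_0$:

(i) the nullity is constant near $x_0$, and $k=\infty$;

(ii) the nullity at $x_0$ is one, and $k\ge2$ is any given integer.

**Proof.** Normalize so that $x_0=0$, $f(0)=0$ and $w(0)=1$. Replace $f$ by $f(\tau x)/\tau$, with $\tau$ small, and let $B_r$ be the closed ball of radius $r$ about $0$. As $\tau\to0$, we have $w\to1$ in $C^\infty(B_5)$. By Theorem 2.1(i), it suffices to find a metric adapted on $B_1$.

(I.) Assume (i). For constant nullity, the spaces $\ker\mathrm{II}_x$ are tangent to a foliation by open pieces of affine subspaces (Ref. 17). Hence, if $0\ne u\in\ker\mathrm{II}_x$, the whole chord of $B_5$ through $x$ in the direction $u$ lies in one level set.

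On this chord, $\nu$ is constant, because the tangent hyperplane supports the sublevel set. Moreover, $w$ is affine on it. To see this, define $h(s,t)$ by
$$f(x+su+h(s,t)\nu)=f(x)+t .$$
It is concave in $s$, with $h(s,0)=0$ and $h_t(s,0)=w(x+su)$. Letting $t\to0$ from both sides in $h/t$ shows that $w(x+su)$ is both concave and convex.

Take $\beta\in C_c^\infty(3,4)$ with integral one, and define the smooth function
$$U_0(x)=\frac1\pi\int\sqrt{(r^2-|x|^2)_+}\;\beta(r)\,dr .$$
On a line, $\mathcal L/\pi$ is the half-Laplacian, and the half-Laplacian of $\sqrt{(a^2-s^2)_+}$ equals $1$ for $|s|<a$ (Ref. 18). Thus, $\mathcal LU_0=|u|$ on $B_3$.

Put $\Phi(x)=x/w(x)$, and let $U=U_0\circ\Phi$ on $B_5$, extended by zero. As $\tau\to0$, we have $\|U-U_0\|_2\to0$. So $F=F_{U-U_0}$ is a smooth projective Finsler metric, and it equals $\mathcal LU$ on $B_3$.

On a chord as above, with $x\in B_2$ and $\lambda=Dw/w$,
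$$\Phi(x+su)=\Phi(x)+\frac s{1+\lambda s}\,\Phi'(x)u .$$
The ends of the chord are mapped outside $B_4$. The substitution $r=s/(1+\lambda s)$ preserves the measure $dr/r^2$ and the principal value at $0$. Hence,
$$F(x,u)=\mathcal LU_0(\Phi(x),\Phi'(x)u)=\frac{|wu-(Dw)x|}{w^2}.$$
The numerator is constant along the chord, so $e(x,u)=0$ on $\ker\mathrm{II}_x$. Since $e$ is Lipschitz in $u$ and $\mathrm{II}$ has constant rank, (3) follows.

(II.) Assume (ii). As $\tau\to0$, the field $v$ tends to a constant in $C^\infty(B_5)$. In Lemma 3.2, take $K=B_3$, $r_1=\delta_0=6$, $p_0=1/6$, $b=1$ on $K$, and $V=\chi v$. Here, $\chi$ is a fixed cutoff supported in $B_3$ and equal to $1$ on $B_2$.

Choose a fixed smooth $p\ge1/3$ which equals $1/3$ on $B_{3/2}$ and is sufficiently large off $B_2$. For small $\tau$, (11) holds with $k+3$ in place of $k$. The solution $U\in C^{k+2}$ of $PU=\chi(w^{-2}-1)$ satisfies $\|U\|_2\to0$, and $w^2F_U(\cdot,v)=1$ on $B_{3/2}$. Apply Lemmas 2.1 and 3.1(i). □

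**Corollary 4.1.** A function $f\in C^\infty(A)$ without critical points is pseudoconvex iff every point of some dense subset of $A$ has a neighborhood on which $f$ is transformable for a $C^\infty$ projective Finsler metric. For $n=2$, it is pseudoconvex iff every point of $A$ has such a neighborhood for a $C^2$ projective Finsler metric.

**Proof.** The nullity is upper semicontinuous and integer-valued, so it is locally constant on a dense open set. For $n=2$, it is at most one. Theorem 4.1 gives necessity.

Conversely, a transformable function is quasiconvex by (2). Thus, $\mathrm{II}\ge0$ on a dense set, and by continuity everywhere. □

## 5. The role of the assumptions

The first result shows that (H2) cannot be omitted from Theorem 3.1, even if (7) is given up.

**Theorem 5.1.** There are a coercive pseudoconvex function $f\in C^\infty(R^2)$ with a unique minimizer, and a closed disc $C$, such that $f$ is not $d$-transformable on $C$ for any projective metric $d$ on $R^2$.

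We use the theorem of Ambartzumian and Alexander (Refs. 19, 20): for every projective metric $d$ on $R^2$, there is a Borel measure $\mu\ge0$ on the set of lines such that $d(x,y)$ is the measure of the lines meeting $[x,y]$. One lemma is also needed.

**Lemma 5.1.** Let $d$ be a projective metric on an open convex subset of the $(\xi,\eta)$-plane. If $\psi$ is strictly increasing and $\psi(\eta)$ is $d$-convex, then $d$ is proportional to the Euclidean distance on each horizontal segment.

**Proof.** By continuity, it suffices to show that $d(p,q)=d(q,r)$ when $q$ is the midpoint of a horizontal segment $[p,r]$, say of height $\eta_0$. Suppose that $d(q,r)>d(p,q)$.

Move the three points vertically to the heights $\eta-\delta,\eta,\eta+\delta$. They remain collinear. By (2), there are $\lambda>1$ and $a>0$ such that
$$\psi(\eta+\delta)-\psi(\eta)\ge\lambda\big(\psi(\eta)-\psi(\eta-\delta)\big)$$
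whenever $\delta>0$ and all three heights are within $a$ of $\eta_0$. Iterating with $\delta=a/m$ gives
$$\psi(\eta_0+a)-\psi(\eta_0)\ge\lambda^m\big(\psi(\eta_0)-\psi(\eta_0-a)\big)$$
for every $m$, which is impossible. □

**Proof of Theorem 5.1.**

(I.) *Construction.* The level curves will be rounded pentagons whose sides rock back and forth within a thin ring. Let $n_1,\dots,n_5$ be the outer unit normals of a regular pentagon. Let $(\xi_j,\eta_j)$ be orthonormal coordinates with $\eta_j=\langle n_j,x\rangle$.

Let $S$ be the convolution of $\max(s_1,\dots,s_5)$, in each variable, with one even smooth probability density supported in $[-0.01,0.01]$. Then $S$ is smooth and convex, and
$$\partial_jS\ge0,\qquad\sum_j\partial_jS=1,\qquad\max\le S\le\max+0.01 .$$
Also, $S=s_j$ if $s_j$ exceeds the other variables by $0.02$. The function $f_0=S(\eta_1,\dots,\eta_5)$ is convex and coercive. By symmetry, $0$ is a minimizer. It is nondegenerate, since $\partial_i\partial_jS(0)<0$ for $i\ne j$.

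Constants $\theta\in(0,0.01)$ and $N$ will be fixed in (III). Choose $\zeta\in C_c^\infty(100-\theta,100+\theta)$ with $|\zeta'|\le1/200$, such that $\zeta'=(-1)^i/200$ near $t_i$ for some points $t_0<\dots<t_N$. For $|x|<150$, let $f(x)$ be the solution $t$ of
$$S\big(\eta_1-\xi_1\zeta(t),\dots,\eta_5-\xi_5\zeta(t)\big)-t=0 .$$
The left-hand side is convex in $x$, and its $t$-derivative is at most $-1/4$. We have $f=f_0$ where $|f_0-100|\ge\theta$, and $\{f_0\le101\}\subset\{|x|<125\}$. Extend $f$ by $f_0$.

The resulting function is smooth, has convex sublevel sets, and has no critical point except its minimizer. Hence, it is pseudoconvex. In the sector $\eta_j\ge1$, $|\xi_j|\le0.6\eta_j$, the level curve $f=t$ is the line
$$\eta_j=t+\xi_j\zeta(t).$$

Let $C=\{|x|\le2000\}$, and suppose that $f$ is $d$-transformable on $C$. Let $M(t)$ be the $\mu$-measure of the lines meeting $\{f\le t\}$. Then $0<M(2)\le M(101)<\infty$.

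(II.) *Lower bound for $M(101)$.* Every direction is within $18^\circ$ of some $\pm n_j$. Choose $j$ so that the lines with such a direction which meet $\{f\le2\}$ have measure at least $M(2)/5$. Let $p_i,q_i,r_i$ be the points of the $j$th side of $\{f=t_i\}$ with $\xi_j=-50,0,50$. All the chosen lines cross $[p_i,r_i]$, so $d(p_i,r_i)\ge M(2)/5$.

For $t$ near $t_i$, the lines carrying this side have a common point with $\xi_j=-1/\zeta'(t_i)$. Send this point to infinity by a projective transformation. Lemma 5.1 shows that $d$ on $[p_i,r_i]$ is proportional to the increment of $\xi_j/(1+\zeta'(t_i)\xi_j)$. Therefore,
$$E_i:=d(p_i,q_i)-d(q_i,r_i)=\tfrac14(-1)^id(p_i,r_i).$$
By the triangle inequality,
$$M(2)/10\le|E_i-E_{i-1}|\le d(p_{i-1},p_i)+2d(q_{i-1},q_i)+d(r_{i-1},r_i).$$
Each of the three sequences of points lies in order on a segment in $\{f\le101\}$. Summation gives
$$M(101)\ge NM(2)/40 .\tag{17}$$

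(III.) *Upper bound for $M(101)$.* Fix $\beta\in C_c^\infty(-\frac12,\frac12)$ with $\beta\ge0$ and integral one. Fix $\chi\in C_c^\infty(1,1000)$ with $\chi''\ge0$ on $[2,\infty)$ and $\chi''\ge1$ on $[2,500]$. For a line $L$, put
$$I_j(L)=\int_L\beta''(\xi_j)\chi(\eta_j)\,|d\eta_j| .$$
Then $|I_j|\le c_1$. This constant and $c_2$ below depend only on $\beta$ and $\chi$.

Let $\lambda_t$ be the $d$-length measure on the segment $\eta_j=t$, $|\xi_j|\le\frac12$. By Lemma 5.1, $\int\beta''d\lambda_t=0$ for $t\in(1,1000)$ with $|t-100|>\theta$. Fubini's theorem gives
$$\int I_j\,d\mu=\int\chi(t)\Big(\int\beta''\,d\lambda_t\Big)dt\le c_2\theta M(101).\tag{18}$$

Let $L$ miss $\{f\le2\}$. It then misses the rectangle $|\xi_j|\le\frac12$, $1\le\eta_j\le2$. If $L$ is parallel to $n_j$, then $I_j(L)=0$. Otherwise, $L$ is $\eta_j=a+\alpha\xi_j$, and two integrations by parts give
$$I_j(L)=|\alpha|^3\int\beta(\xi)\chi''(a+\alpha\xi)\,d\xi\ge0 .$$

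Suppose that $L$ also meets $\{f\le101\}$. Its distance from $0$ is then between $1.99$ and $125$. Its normal pointing away from $0$ makes an angle in $[36^\circ,72^\circ]$ with some $n_j$. For this $j$, we have $|\alpha|\ge\tan36^\circ$, and $2<a+\alpha\xi<500$ for $|\xi|\le\frac12$. Hence, $I_j(L)\ge1/3$.

Summing (18) over $j$, we obtain
$$\tfrac13\big(M(101)-M(2)\big)-5c_1M(2)\le5c_2\theta M(101).$$
With $\theta\le1/(30c_2)$, this gives $M(101)\le(2+30c_1)M(2)$. For $N>40(2+30c_1)$, it contradicts (17). □

The second result shows that (H1) cannot be omitted from the Finsler assertion of Theorem 3.1. It also shows that the dense set in Corollary 4.1 cannot be replaced by $A$ when $n=3$.

**Theorem 5.2.** On a ball about $0\in R^3$, there is a real analytic pseudoconvex function $f$, without critical points and satisfying (H2), which is not transformable near $0$ for any $C^4$ projective Finsler metric.

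**Proof.** Let $\beta$ be a polynomial with $\beta''(s)=s^2(s-1)^2(s+1)^4$, and put
$$b(x,y)=\beta(x+y)+\beta(y-x),\qquad h(x,y,t)=t-t^{10}b(x/t,y/t).$$
The polynomial $h$ is strictly concave in $(x,y)$ for every $t$. Hence, $z=h(x,y,f)$ defines, near $0$, an analytic pseudoconvex function without critical points which satisfies (H2).

The Hessian of $b$ vanishes at $(i,0)$ for $i=-1,0,1$. Let $g_i(x,y)$ be the differential of $b$ at $(i,0)$, and put $J_\pm=\int_0^1\beta''(\pm s)\,ds$. In the basis $x+y$, $y-x$, the linear functions $g_1-g_0$ and $g_{-1}-g_0$ have coordinates $(J_+,-J_-)$ and $(-J_-,J_+)$. They are independent, since $J_+>J_->0$.

The level surface $f=t$ has nullity two above $(it,0)$. Its tangent plane there is $z=\ell_{i,t}(x,y)$, and the affine Taylor polynomial of $h_t(\cdot,\cdot,t)$ at $(it,0)$ is $\omega_{i,t}$, where
$$\ell_{i,t}=t-t^9g_i+O(t^{10}),\qquad\omega_{i,t}=1-9t^8g_i+O(t^9).\tag{19}$$
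On the level surface, $w=h_t/\sqrt{1+h_x^2+h_y^2}$. Thus, $Dw/w=D\omega_{i,t}/\omega_{i,t}$ in all tangent directions at that point.

Suppose that $f$ is $d_F$-transformable near $0$, with $F$ a $C^4$ projective Finsler metric. For a small affine function $\ell$, put
$$G(x,y,p)=F\big((x,y,\ell(x,y)),(1,p,\ell_x+p\ell_y)\big).$$
Hamel's equations give $G_{xp}+pG_{yp}=G_y$. It follows that $G_{pp}=m(y-px,p)$ for some function $m(y,p)$, and that $(G_x+pG_y)_{ppp}=2m_y$.

Take $\ell=\ell_{i,t}$ and $\omega=\omega_{i,t}$. By Theorem 2.1(iii), for almost every small $t$ we have, at $(it,0)$,
$$\omega(G_x+pG_y)+2(\omega_x+p\omega_y)G=0\qquad\text{for all }p .$$
Differentiating three times at $p=0$ yields
$$\Lambda_\ell(\omega):=\omega(0,0)\,m_y(0,0)+\omega_x\,m_p(0,0)+3\omega_y\,m(0,0)=0 .$$

The coefficients of the linear functional $\Lambda_\ell$ are $C^1$ functions of $\ell$. Subtracting the equations for $i$ and $0$, and using (19), we get
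$$-9t^8\Lambda_{\ell_{0,t}}(g_i-g_0)+O(t^9)=0,\qquad i=\pm1 .$$
Let $t\to0$. Then $\Lambda_0$ vanishes on two independent linear functions, and hence on the function $y$. But $\Lambda_0(y)=3F_{u_2u_2}(0,(1,0,0))>0$, a contradiction. □

## 6. Concluding remarks

Under the assumptions of Theorem 3.1, and for all analytic pseudoconvex functions on the plane, Rapcsák's question has a simple answer on compact convex sets. Pseudoconvexity differs from convexity only by an image transformation and an arbitrarily small change of metric which keeps segments as shortest paths. Theorem 5.1 shows that, for general smooth functions, no projective metric need suffice.

The following questions remain open.

(Q1) Does the first assertion of Theorem 3.1 hold without (H1)? Theorem 5.2 excludes only Finsler metrics of class $C^4$.

(Q2) When can one metric serve on the whole open set $A$?

(Q3) Can (H2) be replaced by the absence of segments in the level sets?

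## References

(1) de Finetti, B., Sulle Stratificazioni Convesse, Annali di Matematica Pura ed Applicata, Vol. 30, pp. 173-183, 1949.

(2) Fenchel, W., Über konvexe Funktionen mit vorgeschriebenen Niveaumannigfaltigkeiten, Mathematische Zeitschrift, Vol. 63, pp. 496-506, 1956.

(3) Kannai, Y., Concavifiability and Constructions of Concave Utility Functions, Journal of Mathematical Economics, Vol. 4, pp. 1-56, 1977.

(4) Schaible, S. and Zang, I., On the Convexifiability of Pseudoconvex $C^2$-Functions, Mathematical Programming, Vol. 19, pp. 289-299, 1980.

(5) Avriel, M., Diewert, W.E., Schaible, S. and Zang, I., Generalized Concavity, Plenum Press, New York, 1988.

(6) Rapcsák, T., Fenchel Problem of Level Sets, Journal of Optimization Theory and Applications, Vol. 127, pp. 177-191, 2005.

(7) Papadopoulos, A., On Hilbert's Fourth Problem, Handbook of Hilbert Geometry, Edited by A. Papadopoulos and M. Troyanov, European Mathematical Society, Zürich, 2014.

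(8) Udrişte, C., Convex Functions and Optimization Methods on Riemannian Manifolds, Kluwer Academic Publishers, Dordrecht, 1994.

(9) Wang, Y. and Ye, K., The Sparseness of G-Convex Functions, arXiv:2409.14434, 2024.

(10) Boumal, N., Criscitiello, C. and Rebjock, Q., Smooth, Globally Polyak-Łojasiewicz Functions Are Nonlinear Least-Squares, arXiv:2604.07972, 2026.

(11) Herbig, A.-K. and McNeal, J.D., Convex Defining Functions for Convex Domains, Journal of Geometric Analysis, Vol. 22, pp. 433-454, 2012.

(12) Gelfand, I.M. and Smirnov, M.M., Lagrangians Satisfying Crofton Formulas, Radon Transforms, and Nonlocal Differentials, Advances in Mathematics, Vol. 109, pp. 188-227, 1994.

(13) Kohn, J.J. and Nirenberg, L., Degenerate Elliptic-Parabolic Equations of Second Order, Communications on Pure and Applied Mathematics, Vol. 20, pp. 797-872, 1967.

(14) Cabré, X., Dipierro, S. and Valdinoci, E., The Bernstein Technique for Integro-Differential Equations, Archive for Rational Mechanics and Analysis, Vol. 243, pp. 1597-1652, 2022.

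(15) Bishop, E., A General Rudin-Carleson Theorem, Proceedings of the American Mathematical Society, Vol. 13, pp. 140-143, 1962.

(16) Hörmander, L., The Analysis of Linear Partial Differential Operators I, Springer, Berlin, 1983.

(17) Hartman, P. and Nirenberg, L., On Spherical Image Maps Whose Jacobians Do Not Change Sign, American Journal of Mathematics, Vol. 81, pp. 901-920, 1959.

(18) Getoor, R.K., First Passage Times for Symmetric Stable Processes in Space, Transactions of the American Mathematical Society, Vol. 101, pp. 75-90, 1961.

(19) Ambartzumian, R.V., A Note on Pseudo-Metrics on the Plane, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, Vol. 37, pp. 145-155, 1976.

(20) Alexander, R., Planes for Which the Lines Are the Shortest Paths between Points, Illinois Journal of Mathematics, Vol. 22, pp. 177-190, 1978.
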